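# On Learning Markov Chains with a Vanishing Transition Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

If all transition probabilities of a $k$-state Markov chain are at least a fixed $\delta>0$, the chain can be estimated from $n$ consecutive samples with minimax KL risk asymptotic to $k(k-1)/(2n)$. With no such floor, uniformly consistent estimation is impossible, and next-state prediction loses a logarithmic factor. We determine how low the floor can go, for all $3\le k\le n^{1/3}$.

Let $\lambda=n\delta$. The minimax estimation risk has order $k^2/n+e^{-2\lambda}\log k$. The minimax prediction risk of stationary chains has order $k^2/n+\min\{k,(\lambda+1/\lambda)e^{-2\lambda}\}\,k\log n/n$. Whenever the second term is negligible, the risk is asymptotic to $k(k-1)/(2n)$, even for an arbitrary initial distribution. For fixed $k$, the critical floor is therefore $(\log n)/(2n)$ for estimation and $(\log\log n)/(2n)$ for prediction. For $k\ge\log n$, the prediction threshold corresponds to about $\log n$ uniform restarts in the whole trajectory.

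## 1 Introduction

A model with $d$ free parameters can usually be learned from $n$ samples at a KL cost of about $d/(2n)$. For i.i.d. samples from $[k]=\{1,\dots,k\}$, this holds even in the worst case [1]. For a Markov chain on $[k]$ the corresponding value is $k(k-1)/(2n)$, which we call the *parametric risk*. A trajectory, however, may miss some states or discover them late, so this value cannot hold without assumptions.

Let $X^n=X_1,\dots,X_n$ be drawn from a chain with initial distribution $\mu$, transition matrix $M$ and stationary distribution $\pi$. For a collection $\mathscr P$ of chains, the *minimax prediction risk* is
$$\rho_n(\mathscr P):=\inf_{\hat P}\sup_{(\mu,M)\in\mathscr P}\mathbb E\,\mathrm{KL}\big(M(X_n,\cdot)\,\|\,\hat P_{X^n}\big),$$
and the *minimax estimation risk* is
$$\tilde\varepsilon_n(\mathscr P):=\inf_{\hat M}\sup_{(\mu,M)\in\mathscr P}\sum_i\pi_i\,\mathbb E\,\mathrm{KL}\big(M(i,\cdot)\,\|\,\hat M_{X^n}(i,\cdot)\big).$$

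Let $\mathbb M^k_\delta$ consist of the chains with $M_{ij}\ge\delta$ for all $i,j$, and let $\mathbb S^k_\delta$ consist of those that also have $\mu=\pi$. Such a chain restarts from a uniform state with probability $k\delta$ at each step, as in PageRank, and otherwise follows an arbitrary transition matrix. Put
$$\lambda:=n\delta .$$
A trajectory contains about $k\lambda$ restarts, and about $\lambda$ of them land on any given state.

*Throughout, $3\le k\le n^{1/3}$ and $0<\delta\le1/(2k)$, and both may vary with $n$. We take $n$ larger than a universal constant. Logarithms are natural. The positive constants $c,C$, and those implicit in $\Theta$, are universal.*

**Related Work.** Hao, Orlitsky and Pichapati [2] introduced $\mathbb M^k_\delta$ and showed that $\tilde\varepsilon_n(\mathbb M^k_\delta)\sim k(k-1)/(2n)$ for fixed $k$ and $\delta$. They asked for extensions to other classes and to growing $k$. For prediction without a floor they stated a rate of $\log\log n/n$ for fixed $k$, following the two-state result of [3].

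Han, Jana and Wu [4] observed that this upper bound needs a mixing assumption. They proved that the prediction risk of stationary chains is $\Theta(\frac{k^2}n\log\frac n{k^2})$ for $3\le k\le c\sqrt n$. They also obtained $O(k^2/n)$ for reversible chains with a large spectral gap. Their weakest requirement is a gap of order $(\log n)^2/k$, and for fixed $k$ they showed that no vanishing gap suffices.

Chen and Ma [5] found the estimation risk of stationary chains with $L_2$ contraction gap $\gamma$. In our range it is $\Theta(k^2/n+\min\{1,k/(\gamma n)\}\log k)$. A floor guarantees only a gap of order $k\delta$, so their upper bound is $O(k^2/n)$ only when $\delta$ is at least of order $(\log k)/k^2$. Their three-state example [5, eq. (9)] gives a lower bound of order $e^{-2\lambda}$ for $k=3$ and small $\delta$.

We show that a floor is far more helpful than the gap it implies. Define
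$$g:=\min\big\{k,\ (\lambda+1/\lambda)e^{-2\lambda}\big\}.$$

**Theorem 1.** *(a) The minimax prediction risk satisfies*
$$\rho_n(\mathbb S^k_\delta)=\Theta\Big(\frac{k^2}n+\frac{kg\log n}n\Big).$$
*The same holds for $\mathbb M^k_\delta$ if $k\lambda\ge16\log k$.*

*(b) If $g\log n=o(k)$, then*
$$\rho_n(\mathbb M^k_\delta)\sim\rho_n(\mathbb S^k_\delta)\sim\frac{k(k-1)}{2n}.$$

For estimation we also identify the constant of the second term as $k$ grows.

**Theorem 2.** *There are positive numbers $c_k,C_k$, both tending to $1$ as $k\to\infty$, such that for $\mathscr P\in\{\mathbb S^k_\delta,\mathbb M^k_\delta\}$,*
$$(1-o(1))\max\Big\{\frac{k(k-1)}{2n},\,c_ke^{-2\lambda}\log k\Big\}\le\tilde\varepsilon_n(\mathscr P)\le(1+o(1))\Big(\frac{k(k-1)}{2n}+C_ke^{-2\lambda}\log k\Big).$$

Comparing the two terms in each theorem gives the thresholds.

**Corollary 3.** *For both $\mathbb S^k_\delta$ and $\mathbb M^k_\delta$, the ratio of the minimax risk to the parametric risk behaves as follows.*

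| Problem | Deciding quantity | Ratio $\to1$ if it tends to | Ratio $\to\infty$ if it tends to |
|---|---|---|---|
| Estimation | $2n\delta-\log(n\log k/k^2)$ | $+\infty$ | $-\infty$ |
| Prediction, $k$ fixed | $2n\delta-\log\log n-\log\log\log n$ | $+\infty$ | $-\infty$ |
| Prediction, $k\ge\log n$ | $nk\delta/\log n$ | $+\infty$ | $0$ |

The exponent $2\lambda$ has a simple explanation. A single state can be missed with probability about $e^{-\lambda}$. But a hard-to-reach state can hold the chain on its own only through a self-loop, and a learner can guess a self-loop. Hiding a parameter takes two states. The upper bounds show that no chain does better than this, and they rest on a change of measure in one row of $M$.

Section 2 fixes notation. Sections 3 and 5 present the priors, and Sections 4 and 6 the estimators. Section 7 concludes, and Sections 8 to 11 contain the proofs.

## 2 Definitions and Notation

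### 2.1 Smoothed counts

Let $N_i$ count the appearances of $i$ in $X^{n-1}$, and let $N_{ij}$ count the transitions from $i$ to $j$ in $X^n$. When $i$ is fixed we write
$$p=M(i,\cdot),\quad N=N_i,\quad Y_j=N_{ij},\quad p_S=\sum_{j\in S}p_j,\quad Y_S=\sum_{j\in S}Y_j.$$

Let $\phi(x,y)=x\log(x/y)-x+y$, so that $0\le\phi(x,y)\le(x-y)^2/y$. If $\hat p$ is proportional to positive weights $a_j$, then
$$N\,\mathrm{KL}(p\|\hat p)=\sum_j\phi(Np_j,a_j)-\phi\Big(N,\sum_ja_j\Big)\le\sum_j\phi(Np_j,a_j)=:\Lambda.\tag{1}$$

Set $a(0)=1/2$, $a(1)=2$, and $a(y)=y+3/4$ for $y\ge2$. Braess and Sauer [1] proved that, given $r$ i.i.d. binary samples, the estimator with weights $a(\text{count})$ has worst-case KL risk $(1+o(1))/(2r)$. Taking the success probability to be $w/r$ and applying Fatou's lemma gives the form we need.

**Lemma 1** ([1]). *If $Y$ is Poisson with mean $w\ge0$, then $\mathbb E\,\phi(w,a(Y))\le1/2$.*

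### 2.2 Hitting times

Fix a state $i$. Let $H_x$ be the expected number of steps from $x$ to $i$, with $H_i=0$. These numbers do not depend on row $i$. Define
$$H=\max_xH_x,\qquad u_x=\frac{H_x}H,\qquad s=\sum_x(1-u_x),\qquad\nu=\frac nH,\qquad\kappa=\frac1{\pi_iH}.$$
Informally, $s\in[1,k]$ counts the states that lead quickly to $i$, and the visits to $i$ come in about $\nu$ bursts of size $1/\kappa$.

At a state $x$ with $H_x=H$, a first-step decomposition gives $1=\sum_yM_{xy}(H-H_y)\ge\delta sH$. Kac's formula gives $1/\pi_i=1+\sum_jp_jH_j$. Hence
$$\nu\ge s\lambda\ge\lambda,\qquad\sum_jp_ju_j\le\kappa\le2.\tag{2}$$

## 3 Minimax prediction: lower bound

For $d\ge2$ and $0<\eta\le1/2$, let $\Pi_{d,\eta}$ be the law of the $d\times d$ transition matrix
$$K_{ij}=\frac1d\Big(1+\theta_{ij}-\frac1d\sum_l\theta_{il}\Big).$$
The $\theta_{ij}$ are independent and have the squared-cosine density on $[-\eta/2,\eta/2]$, whose Fisher information is less than $40/\eta^2$. All entries of $K$ lie in $[(1-\eta)/d,(1+\eta)/d]$. With $d=k$, this prior yields the parametric risk.

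For the second term, let
$$d=\max\{2,\lfloor\min(1/\lambda,k/2)\rfloor\}.$$
Split $[k]$ into $\lfloor k/d\rfloor$ blocks of size $d$, and make each leftover state a block by itself. Draw $K^G\sim\Pi_{d,1/2}$ independently for the blocks $G$ of size $d$, and let $K^G=(1)$ for singletons. For $i\in G$, set
$$M_{ij}=\begin{cases}\big(1-(k-|G|)\delta\big)K^G_{ij},&j\in G,\\ \delta,&j\notin G.\end{cases}$$

The costly trajectories end during their first stay in a block. Entering a hidden block at a nearly uniform time is the device of [4]. We use many blocks, each small enough to stay hidden from the restarts.

## 4 Minimax prediction: upper bound

Fix $\epsilon\in(0,1]$ and suppose $X_n=i$. If $N=0$, predict uniformly. Otherwise let $U=\{j:Y_j=0\}$ and $D=k-|U|$. Predict proportionally to the weights $a_j=a(Y_j)$ for $j\notin U$ and $a_j=\beta$ for $j\in U$, where
$$\beta=\begin{cases}1/(k\log n),&Y_i=N,\\ \frac12\min\{1,D/(\epsilon k)\},&Y_i<N.\end{cases}\tag{3}$$

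The rule does not use $\delta$. The factor $1/\log n$ for a state that has only looped comes from [2, 3]. Smoothing in proportion to the number of distinct symbols goes back to Witten and Bell [6], and Mourtada [7] analyzes it for i.i.d. data.

## 5 Minimax estimation: lower bound

Let $z=(\log k)/k$. Draw an involution $\sigma$ of $[k]$ with probability proportional to $z^{\#\{\text{pairs exchanged by }\sigma\}}$, and set
$$M_{ij}=\delta+(1-k\delta)\mathbf 1\{\sigma(i)=j\}.$$
These matrices are symmetric, so the uniform start is stationary.

Chen and Ma [5] use a random perfect matching. We allow unmatched states, so that even when only two states are unseen, the learner cannot infer that they are partners. This preserves the full factor $\log k$.

## 6 Minimax estimation: upper bound

If $k\lambda<16\log k$, estimate every row by the uniform distribution. Otherwise let $Z=\{j:N_j=0\}$. For $i\notin Z$, take $\hat M(i,j)$ proportional to $a(N_{ij})$. For $i\in Z$ and $j\ne i$, take
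$$\hat M(i,j)=\begin{cases}1/(2k),&j\in Z,\\ 1/(2kn),&j\notin Z,\end{cases}$$
and put the remaining mass on $\hat M(i,i)$.

## 7 Conclusions

The estimation formula of [2] remains valid for growing alphabets and for floors as low as the threshold in Corollary 3. Below that threshold it fails by an unbounded factor. Prediction obeys the same formula down to a still lower floor.

We have not treated $k=2$, $k>n^{1/3}$, or losses other than KL. For nonstationary chains with $k\lambda<16\log k$, Theorem 1 provides only the lower bound, which suffices for Corollary 3.

## 8 Proof of the prediction lower bound

### 8.1 Nearly uniform chains

**Lemma 2.** *Draw $K\sim\Pi_{d,\eta}$ and observe $\ell\ge2$ states of the $K$-chain from a uniform start. Let*
$$B_\ell=\frac{d(d-1)}{2(\ell+80d^2/\eta^2)}.$$
*The Bayes KL risk is at least $(1-\eta)^3B_\ell$ for estimating any fixed row, and at least $(1-\eta)^4B_\ell$ for prediction.*

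*Proof.* We use the van Trees inequality [8]. For a smooth scalar model and a smooth prior vanishing at its endpoints, the Bayes mean squared error is at least $1/(\bar I+I_0)$. Here $\bar I$ is the average Fisher information of the data, and $I_0$ is that of the prior.

Apply it to $\theta_{ij}$ with the other coordinates fixed. One transition from $i$ carries information at most $(1-1/d)/(d(1-\eta))$. The expected number of such transitions is at most $\ell(1+\eta)/d$. Since $K_{ij}$ is affine in $\theta_{ij}$ with slope $(1-1/d)/d$, every estimator satisfies
$$\mathbb E(\hat K_{ij}-K_{ij})^2\ge\frac{1-\eta}{1+\eta}\cdot\frac{1-1/d}{\ell+80d^2/\eta^2}.$$

The Bayes estimator under KL loss is the posterior mean, whose entries are at most $(1+\eta)/d$. By Taylor's theorem, its loss is at least $\frac d{2(1+\eta)}\sum_j(\hat K_{ij}-K_{ij})^2$. This proves the first claim.

Given $K$ and $X^{\ell-1}$, each value $i$ of $X_\ell$ has probability at least $(1-\eta)/d$. The prediction made after the sequence $X^{\ell-1}i$ is an estimator of row $i$. Summing the first claim over $i$ proves the second. ∎

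Take $d=k$, $\ell=n$ and $\eta=n^{-1/10}$, so that $k^2/\eta^2=o(n)$. These chains have $M_{ij}\ge\delta$ and $\pi_i\ge(1-\eta)/k$. Losses are nonnegative, so replacing the uniform start, or uniform row weights, by $\pi$ costs at most a factor $1-\eta$ each. Hence
$$\min\{\rho_n(\mathbb S^k_\delta),\tilde\varepsilon_n(\mathbb S^k_\delta)\}\ge(1-o(1))\frac{k(k-1)}{2n}.\tag{4}$$

### 8.2 The block prior

If $\lambda>\log\log n$, then $g\log n\le1$ and (4) suffices. If $\lambda<1/k$, raise $\delta$ until $\lambda=1/k$. This shrinks the class and changes $g$ by at most a factor $2$. So assume $1/k\le\lambda\le\log\log n$.

Then $k\delta=o(1)$, and the block matrices of Section 3 have all entries at least $\delta$. Balancing the flow into and out of a block gives $\pi(G)=|G|/k$. One more step of the chain gives $\pi_j\ge1/(2k)$ for every $j$. At the cost of a factor $2$, we may therefore use the uniform start.

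Let $L=\lfloor1/(2k\delta)\rfloor\le n/2$. For a block $G$ of size $d$ and $2\le\ell\le L$, consider the event that exactly the last $\ell$ states of $X^n$ lie in $G$. These events are disjoint. For all values of the random matrices, each has probability
$$\Big(1-\frac dk\Big)(1-d\delta)^{n-\ell-1}\,d\delta\,\big(1-(k-d)\delta\big)^{\ell-1}\ge c\,d\delta\,e^{-d\lambda}.$$

Given this event, $K^G$ and the last $\ell$ states are distributed as in Lemma 2, and the earlier states are independent of them. By the chain rule, the loss is at least half the KL divergence between $K^G(X_n,\cdot)$ and the prediction conditioned on $G$. The Bayes risk is thus at least
$$c\,\frac kd\,d\delta\,e^{-d\lambda}\sum_{\ell=2}^L\frac{d^2}{\ell+320d^2}.$$

Since $\lambda d^2\le\max\{k,4\log\log n\}$, we have $L/d^2\ge n^{1/4}$. The last display is therefore at least $c\,\lambda d^2e^{-d\lambda}\,k\log n/n$. If $\lambda\ge1/2$, then $d=2$, and otherwise $1/4\le d\lambda\le1$. In both cases $\lambda d^2e^{-d\lambda}\ge cg$. Together with (4), this proves the lower bounds in Theorem 1.

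## 9 Proof of the prediction upper bound

Fix a chain and a state $i$. Sections 9.1 to 9.3 will also serve for estimation.

### 9.1 Visiting a state that has few earlier visits

We use a standard tail bound. Suppose an integer variable $\tau\ge0$ satisfies $\mathbb E(\tau-t)_+\le h\,\mathbb P(\tau>t)$ for all integers $t\ge0$. Then
$$\mathbb P(\tau>t)\le e^{1-t/h}.\tag{5}$$
Indeed, $F(t)=\mathbb E(\tau-t)_+$ satisfies $F'\le-F/h$ almost everywhere, so $F(t)\le he^{-t/h}$. For $t\ge h$ we have $h\,\mathbb P(\tau>t)\le F(t-h)$, and for $t<h$ the claim is trivial.

If $\tau$ is a hitting or return time of $i$, apply Markov's inequality at time $n/4$, followed by (5) with $h=H$. This gives
$$\mathbb P(\tau>n/2)\le\frac{4\,\mathbb E\tau}n\,e^{1-\nu/4}.\tag{6}$$

For an integer $m\ge1$ and $\alpha\in\{0,1\}$, let $\mathcal Q_\alpha(m)$ be the set of distributions $q$ with
$$q\ge p/2,\qquad\sum_j(q_j-2p_j)_+\le\alpha/m.$$
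Write $\mathbb P^q$ for the law obtained by replacing row $i$ with $q$ and keeping $\mu$. All parameters from Section 2.2 still refer to the original chain. Let $A_t$ be the event that $X_t=i$ and that $i$ appears fewer than $m$ times in $X^{t-1}$.

We assume throughout that one of the following holds:

- **(A)** $k\lambda\ge16\log k$, with $\mu$ arbitrary;
- **(B)** $\mu=\pi$ and $\alpha=0$.

Condition (A) is automatic when $\lambda\ge6$.

**Lemma 3.** *Let $q\in\mathcal Q_\alpha(m)$ and $e_m=\exp(-\nu/(8+8\kappa m))$.*

1. *If $t\ge n/4+1$, then $\mathbb P^q(X_t=i)\le8\pi_i$.*
2. *If $n/2\le t\le n$, then $\mathbb P^q(A_t)\le Cme_m/n$.*
3. *If $\alpha=0$, then $\pi_i\,\mathbb P^q(1\le N<m)\le Cme_m/n$.*
4. *If $\alpha=0$, $\lambda\ge6$ and $\kappa m\le1/(1+\nu)$, then $\mathbb P^q(A_n)\le Cm\delta e^{-s(\lambda-1)}$.*

*Proof.* Let $Q$ be the modified matrix and $\pi^q$ its stationary law. Kac's formula gives
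$$\frac1{2\pi_i}\le\frac1{\pi^q_i}\le\frac2{\pi_i}+\frac{\alpha H}m.$$
The ratio $\pi_x^q/\pi_i^q$ is the expected number of visits to $x$ in an excursion from $i$, and is a nonnegative linear function of $q$. Hence $\pi\le4\pi^q$ when $\alpha=0$.

*Part 1.* Under (B), this follows from $\pi\le4\pi^q$. Under (A), put $\gamma=k\delta/2$ and write $Q_{xy}=\gamma/k+(1-\gamma)K_{xy}$ with $K$ stochastic. For $r\le v$ we have $K^v(x,i)\le\sum_yK^r(y,i)$. Therefore
$$\pi_i^q=\sum_{r\ge0}\frac{\gamma(1-\gamma)^r}k\sum_yK^r(y,i)\ge\frac{1-(1-\gamma)^v}k\,K^v(x,i).$$
If $v\ge n/4$, then $(1-\gamma)^v\le k^{-2}$, and so
$$Q^v(x,i)\le\pi_i^q+(1-\gamma)^vK^v(x,i)\le2\pi_i^q\le4\pi_i.$$

*Parts 2 and 4.* Let $\zeta$ be the time of the $m$-th visit to $i$. Given any history, the expected remaining time until $\zeta$ is at most
$$H+(m-1)/\pi_i^q\le h:=H(1+\alpha+2\kappa m).$$
Applying (5) to $\zeta-1$ gives $\mathbb P^q(\zeta>r)\le e^{2-r/h}$ for every initial law.

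We claim that, for $T=\lceil n/4\rceil$ in part 2 and $T=\lceil1/\delta\rceil$ in part 4,
$$\mathbb P^q(A_t)\le\frac{Cm}T\,e^{-(t-T)/h}.\tag{7}$$
The argument adapts the case $m=1$ of Norris, Peres and Zhai [9, Propositions 1.1, 1.7 and 1.8]. Let $f_r(x)$ be the probability that the $Q$-chain from $x$ is at $i$ after $r$ steps, with fewer than $m$ earlier visits. Then
$$f_{r+v}\le Q^vf_r,\qquad\sum_rf_r\le m.$$
It follows that $\pi^qf_r$ is nonincreasing, and hence at most $m/(r+1)$. Also $f_r(x)\le\sum_yf_v(y)$ for every $v\le r$, so $f_r\le km/(r+1)$.

Every entry of $Q$ is at least $\delta/2$. After $\lceil T/2\rceil$ steps, the chain is therefore within $e^{-k\delta T/4}$ of $\pi^q$ in total variation. Consequently
$$f_T\le\frac{2m}T\big(1+ke^{-k\delta T/4}\big).$$
Under (A), this is at most $Cm/T$ for both choices of $T$. Since $A_t$ implies $\zeta>t-T$, the Markov property at time $t-T$ gives (7).

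Under (B), change the initial law to $\pi^q$ at the cost of a factor $4$. By monotonicity, $\mathbb P^q(A_t)$ is then at most the average of $\mathbb P^q(A_r)$ over $t-T<r\le t$. At most $m$ of these events occur, and each implies $\zeta>t-T$. This gives (7) again.

Part 2 follows from (7). For part 4, let $\nu'=(n-1/\delta)/H\ge s(\lambda-1)$ and note that $\nu'/(1+2\kappa m)\ge\nu'-2$.

*Part 3.* Let $R$ be the return time to $i$, so that $\mathbb E^qR\le2/\pi_i$. Splitting according to the last visit before time $n$,
$$\mathbb P^q(1\le N<m)\le\sum_{t<n}\mathbb P^q(A_t)\,\mathbb P^q(R\ge n-t)\le\mathbb E^qR\max_{n/2\le t<n}\mathbb P^q(A_t)+m\,\mathbb P^q(R>n/2).$$
Now apply part 2 and (6). ∎

### 9.2 Changing one row

The loss in row $i$ carries the weight $\omega=\mathbf 1\{X_n=i\}$ for prediction, and the constant weight $\omega=\pi_i$ for estimation. For each *scale* $m\in\{2,4,8,\dots\}$ with $m\le2n$, put
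$$\omega_m=\omega\,\mathbf 1\{m/2\le N<m\},\qquad b_m^\alpha=\frac1m\sup_{q\in\mathcal Q_\alpha(m)}\mathbb E^q\omega_m,\qquad b_m=b_m^0.$$
Let $x_m=n\pi_i/m=\nu/(\kappa m)$. For both weights, Lemma 3 gives
$$b_m\le\frac Cn\min\{x_m,e_m\}.\tag{8}$$

Call $m$ *large* if $\kappa m>1/(2+2\nu)$, and *small* otherwise. Then
$$\sum_{m\text{ large}}(1+x_m)b_m\le C/n.\tag{9}$$
To see this, note that the scales with $\kappa m\ge1$ have $e_m\le e^{-x_m/16}$, and that the $x_m$ form a geometric sequence. There are at most $C\log(2+\nu)$ other large scales. Each has $x_m\le2\nu(1+\nu)$ and $e_m\le e^{-\nu/16}$.

Let $W_j=\phi(Np_j,a(Y_j))$. The next lemma shows that, under the weight $\omega_m$, the counts obey bounds of i.i.d. type.

**Lemma 4.** *For every $S\subseteq[k]$ and $|t|\le\log2$,*
$$\mathbb E\big[\omega_m\exp\big(tY_S-(e^t-1)Np_S\big)\big]\le mb_m.\tag{10}$$
*Moreover:*

- *(a) $\mathbb E[\omega_m(W_j+W_j^2)]\le Cmb_m$.*
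- *(b) $\mathbb E[\omega_mY_S]\le C(1+mp_S)\,mb_m$.*
- *(c) $\mathbb E[\omega_m\mathbf 1\{Y_S=0\}e^{Np_S/2}]\le mb_m$.*
- *(d) If $0<v:=mp_S\le1/2$, then $\mathbb E[\omega_mY_S]\le ev\,mb_m^1$.*

*Proof.* Let $q_j$ be proportional to $p_je^{t\mathbf 1\{j\in S\}}$. Then $q\in\mathcal Q_0(m)$. The likelihood ratio of $X^n$ is $e^{tY_S}(1+(e^t-1)p_S)^{-N}$, which is at least the exponential in (10). This proves (10). Parts (b) and (c) follow by taking $t=\log2$ and $t=-\log2$.

For (a), let $v=mp_j$ and $\Delta=|Y_j-Np_j|/\sqrt{1+v}$. Taking $t=\pm1/(2\sqrt{1+v})$ in (10) gives $\mathbb E[\omega_me^{\Delta/2}]\le Cmb_m$. Also
$$W_j\le\frac{(1+v)(1+\Delta)^2}{Y_j+1/2}.$$
On this scale $Np_j\ge v/2$. So either $Y_j\ge v/4$, or $\Delta\ge v/(4\sqrt{1+v})$. In both cases $W_j\le C(1+\Delta)^4$, which proves (a).

For (d), let $q_j=p_j/v$ on $S$ and $q_j=p_j(1-1/m)/(1-p_S)$ elsewhere. Then $q\in\mathcal Q_1(m)$. When $N<m$, the likelihood ratio is at least $v^{-Y_S}/e$. It remains to note that $y\le v^{1-y}$ for all integers $y\ge0$. ∎

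### 9.3 The parametric term

Define
$$\mathcal W=n\sum_{m\text{ large}}\mathbb E\Big[\frac{\omega_m}N\sum_jW_j\Big].$$

**Lemma 5.** *For both weights, $\mathcal W\le Ck$. Along any sequence of chains and states satisfying (A), $k\lambda\to\infty$ and $\nu\to\infty$, we have $\mathcal W\le(1+o(1))(k-1)/2$.*

*Proof.* Let $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\omega\,\cdot\,]/\pi_i$. This is integration against a measure of mass at most $8$. Put $V_j=n\pi_iW_j/N$ when $N$ belongs to a large scale, and $V_j=0$ otherwise. Then $\mathcal W=\sum_j\tilde{\mathbb E}V_j$. By Lemma 4(a) and (9),
$$\tilde{\mathbb E}V_j^2\le\frac C{\pi_i}\sum_{m\text{ large}}x_m^2\,mb_m=Cn\sum_{m\text{ large}}x_mb_m\le C.$$
This proves the first claim and shows that the $V_j$ are uniformly integrable.

For the second claim, it suffices to prove that $\tilde{\mathbb E}V_j\le(1-p_j)/2+o(1)$ for every choice of $j=j(n)$. Let $w=n\pi_ip_j$ and $r_0=\lfloor n\pi_i\rfloor$. By (2), $r_0\to\infty$. For independent excursions from $i$, let $R_r$ be the length of the $r$-th excursion, and let $\xi_r$ indicate that its first step goes to $j$. We show that, under the weighted measure,
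$$\frac N{r_0}\to1\ \text{in probability},\qquad Y_j-Np_j=\sum_{r\le r_0}(\xi_r-p_j)+o_P(\sqrt w).\tag{11}$$

*The estimation weight.* Here the weighted measure is $\mathbb P$. The variable $N$ is a renewal count whose delay has mean at most $H+1=o(n)$, and $Y_j=\sum_{r\le N}\xi_r$. We have $\mathbb ER_1=1/\pi_i$ and
$$\mathbb ER_1^2\le2\sum_{t\ge0}\mathbb E(R_1-t)_+\le2(1+H)/\pi_i.$$
A sum of at most $2r_0$ lengths thus has variance $o(n^2)$. Chebyshev's inequality gives the first part of (11). Kolmogorov's maximal inequality then gives the second, as in Anscombe's theorem.

*The prediction weight, stationary start.* Here the weighted measure is $\mathbb P(\,\cdot\mid X_n=i)$. Extend the chain to negative times. The excursions preceding time $n$, listed from latest to earliest, are i.i.d. with the usual excursion law. Moreover $N=\max\{r:R_1+\dots+R_r\le n-1\}$ and $Y_j=\sum_{r\le N}\xi_r$. The same argument applies.

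*The prediction weight, arbitrary start.* Couple the chain with a stationary copy using common restarts. Choose $n_1=o(n)$ with $k\delta n_1\to\infty$. With probability $1-o(1)$, the copies agree from time $n_1$ on.

For either copy, let $N^0$ count the visits to $i$ before $n_1$, and let $Y^0$ count those followed by $j$. Wald's identity and orthogonality of martingale increments give
$$\mathbb EN^0\le\pi_i(n_1+H)=o(r_0),\qquad\mathbb E(Y^0-p_jN^0)^2\le p_j\mathbb EN^0=o(w).$$
Thus, outside an event of probability $o(1)$ determined by time $n_1$, the copies have merged and their initial segments are negligible in (11). By Lemma 3(1), applied from time $n_1$, this event also has weighted measure $o(1)$ for both copies. The stationary case now gives (11), and shows that the total weighted mass tends to $1$.

*Limits.* Pass to a subsequence on which $p_j\to p_*$ and $w\to w_*\in[0,\infty]$. Since $\kappa r_0\sim\nu\to\infty$, the count $N$ belongs to a large scale except on a set of vanishing measure.

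If $w_*<\infty$, then $p_*=0$. By (11), $V_j$ converges in law to $\phi(w_*,a(Y))$, where $Y$ is Poisson with mean $w_*$. By Lemma 1, this limit has mean at most $1/2$.

If $w_*=\infty$, then $(Y_j-Np_j)/\sqrt w$ converges to a centered normal variable of variance $1-p_*$. By Taylor expansion of $\phi$, the variable $V_j$ converges in law to half its square, which has mean $(1-p_*)/2$.

Uniform integrability completes the proof. ∎

### 9.4 The price of lowering the pseudo-count

From now on $\omega=\mathbf 1\{X_n=i\}$, and we use the predictor of Section 4. Since $1/(k\log n)\le\beta\le1/2$, the quantity in (1) satisfies
$$\Lambda\le\sum_jW_j+\Psi,\qquad\Psi:=Np_U\log\frac1{2\beta}.\tag{12}$$

Let $\Gamma=e^{-c_0\sqrt\lambda}\log(k\log n)$, where $c_0>0$ is a sufficiently small universal constant. Then
$$\Gamma=o(k+g\log n).\tag{13}$$
Indeed, if $\lambda\le\frac14\log\log n$, then $g\log n\ge\sqrt{\log n}$. Otherwise $\lambda\to\infty$ and $\Gamma\le e^{-c_0\sqrt\lambda}(\log k+4\lambda)=o(k)$.

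**Lemma 6.** $\displaystyle\sum_{m\text{ large}}\mathbb E[\omega_m\Psi/N]\le C(\sqrt\epsilon\,k+\Gamma)/n.$

*Proof.* First consider the event $Y_i<N$. Sum Lemma 4(c) over all proper subsets $S$, with weight $2^{-d}/\binom kd$ when $|S|=k-d$. The weights sum to at most $1$. Hence
$$\mathbb E[\omega_m\Xi]\le mb_m,\qquad\text{where }\ \Xi:=e^{Np_U/2}(2ek/D)^{-D}.$$
We have $Np_U\le2D\log(2ek/D)+2\Xi$ and $\log\frac1{2\beta}=\log_+(\epsilon k/D)\le\epsilon k$. Therefore
$$\Psi\le2\sup_{0<x\le\epsilon k}x\log^2(2ek/x)+2\epsilon k\,\Xi\le C\sqrt\epsilon\,k\,(1+\Xi).$$
By (9), this event contributes at most $C\sqrt\epsilon\,k/n$.

Now consider the event $Y_i=N$, and put $y_m=m(1-p_i)$. By Lemma 4(c), its contribution is at most
$$C\log(k\log n)\sum_mb_m\,y_me^{-y_m/4}.$$
Since $H\le1/\delta$ and $1-p_i\ge\delta$, Kac's formula gives $1/\pi_i\le2(1-p_i)/\delta$. Thus $\nu/(1+\kappa m)\ge\lambda/(1+2y_m)$. The AM–GM inequality then yields $e_me^{-y_m/8}\le Ce^{-c_0\sqrt\lambda}$. Finally $\sum_my_me^{-y_m/8}\le C$, so by (8) this event contributes at most $C\Gamma/n$. ∎

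### 9.5 Small scales

**Lemma 7.** $\displaystyle\sum_{m\text{ small}}\mathbb E[\omega_m\Lambda/N]\le C(g\log n+\Gamma)/(\epsilon n).$

*Proof.* Let $B=\{j:u_j\le1/2\}$ and $S=[k]\setminus B$. Then $|B|\le2s$, and (2) gives $p_S\le2\kappa$.

A cell $j\in B$ contributes at most $W_j+\mathbf 1\{Y_j=0\}Np_j\log n$ to $\Lambda$. The cells of $S$ together contribute at most $2Np_S\log n+2Y_S+k\beta$. Also $k\beta\le D/\epsilon\le(|B|+Y_S)/\epsilon$. By Lemma 4(a)–(c), every scale therefore satisfies
$$\mathbb E\frac{\omega_m\Lambda}N\le Cb_m\Big[\frac{s+\kappa m}\epsilon+\Big(\kappa m+\sum_{j\in B}mp_je^{-mp_j/4}\Big)\log n\Big].\tag{14}$$
There are at most $C\log n$ small scales. Over these, $\sum_m\kappa m\le1$ and $\sum_mmp_je^{-mp_j/4}\le C$. Their total contribution is thus at most
$$\frac{C\log n}\epsilon\;s\max_{m\text{ small}}b_m.\tag{15}$$

*Case 1: $\lambda<6$.* By (2) and (8), small scales satisfy
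$$sb_m\le\frac Cn\,se^{-s\lambda/16}\le\frac Cn\min\{k,1/\lambda\}\le\frac{Cg}n.$$
So (15) suffices.

*Case 2: $\lambda\ge6$ and $s\ge2-1/\lambda$.* The function $se^{-s(\lambda-1)}$ decreases for $s\ge1$. Lemma 3(4) therefore gives $sb_m\le C\delta e^{-2\lambda}\le Cg/n$. Again (15) suffices.

*Case 3: $\lambda\ge6$ and $s<2-1/\lambda$.* Every $j\ne i$ has $u_j\ge2-s>1/\lambda$. By (2), $1-p_i\le\lambda\kappa$. So on small scales the numbers $y_m=m(1-p_i)$ are at most $1/2$, and they sum to at most $1$.

In this case take $S=[k]\setminus\{i\}$. Its cells contribute at most $y_m\log(k\log n)+2Y_S+k\beta$ to $\Lambda$. By (3),
$$k\beta\le1/\log n+Y_S/\epsilon.$$

The diagonal cell contributes at most $(Y_S+2)^3\log(2k)/N$. If $Y_i\ge1$, this follows from $|Np_i-a(Y_i)|\le Y_S+2$ and $a(Y_i)\ge N/(1+Y_S)$. If $Y_i=0$, then $N=Y_S$ and $\phi(Np_i,\beta)\le N\log(2kN)+1$, which gives the same bound.

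By (10), $\mathbb E[\omega_m(Y_S+2)^3]\le Cmb_m$. Combining this with Lemma 4(d),
$$\mathbb E\frac{\omega_m\Lambda}N\le Cb_m^1\Big[\frac{(y_m+1/m)\log(k\log n)}\epsilon+\frac1{\log n}\Big].$$
Condition (A) holds, so Lemma 3(2) gives $b_m^1\le Ce^{-\lambda/16}/n$. The sum over small scales is at most $C\Gamma/(\epsilon n)$. ∎

### 9.6 Completing the proof of Theorem 1

By Lemma 3(2) with $m=1$, the event $\{X_n=i,\,N=0\}$ contributes at most $C\Gamma/n$. Let $\rho^{(i)}$ be the total risk incurred on $\{X_n=i\}$. By (12) and Lemmas 6 and 7,
$$n\rho^{(i)}\le\mathcal W+C\sqrt\epsilon\,k+\frac C\epsilon(g\log n+\Gamma).\tag{16}$$
Take $\epsilon=1$, apply Lemma 5 and (13), and sum over $i$. This proves part (a).

For part (b), suppose $g\log n=o(k)$. Along any subsequence on which $\lambda$ is bounded, $g$ is at least a constant multiple of $\min\{k,1/\lambda\}$, so $k\lambda/\log n\to\infty$. It follows that $k\lambda\to\infty$ and that (A) eventually holds.

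Fix $\epsilon$. We show that every sequence of chains and states satisfies
$$n\rho^{(i)}\le\frac{k-1}2+C\sqrt\epsilon\,k+o(k).\tag{17}$$
Passing to a subsequence, we may assume that either $\nu\to\infty$ or $\nu\le L$ for a constant $L$. In the first case, (17) follows from (16), (13) and Lemma 5.

In the second case, (2) gives $\lambda\le L$ and $s\le\min\{k,L/\lambda\}=O(g)$. Hence $s\log n=o(k)$. Fix another constant $L'$.

- By (14) and (9), the large scales with $\kappa m\le L'$ contribute $o(k/n)$.
- By (8) and Lemma 4(a), the terms $W_j$ on scales with $\kappa m>L'$ contribute at most $CkL/(L'n)$. This is less than $(k-1)/(2n)$ if $L'$ is large enough.
- All remaining terms are bounded as in (16).

This proves (17). Sum it over $i$, let $n\to\infty$, and then let $\epsilon\to0$. Together with (4), this proves part (b). ∎

## 10 Proof of the estimation lower bound

By (4), only the second term needs proof, and we may assume $\lambda\le\log n$. Then $k\delta=o(1)$. Use the prior of Section 5. The row weights equal $1/k$ for every $\sigma$, so the Bayes estimator $\hat M$ is the posterior mean.

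Suppose $\sigma$ exchanges $i$ and $j$, and let $\sigma'$ be obtained from it by making both fixed points. The prior weight of $\sigma$ is $z$ times that of $\sigma'$. The two chains give the same probability to every sequence that avoids $i$ and $j$. On every such sequence, therefore,
$$\hat M(i,j)\le\delta+\frac z{1+z}=(1+o(1))\frac z{1+z}.$$

If in fact $\sigma(i)=j$, then $M_{ij}=1-o(1)$. Merging all successors other than $j$ shows that the loss in row $i$ is then at least $(1-o(1))\log(1+1/z)$. Given such a $\sigma$, the trajectory avoids $i$ and $j$ with probability
$$(1-2/k)(1-2\delta)^{n-1}=(1+o(1))(1-2/k)e^{-2\lambda}.$$

Let $f$ be the number of fixed points of $\sigma$. Averaging over rows, the Bayes risk is at least $(1-o(1))\,c_ke^{-2\lambda}\log k$, where
$$c_k=\Big(1-\frac2k\Big)\Big(1-\frac{\mathbb Ef}k\Big)\frac{\log(1+k/\log k)}{\log k}>0.$$

Summing the relation between $\sigma$ and $\sigma'$ over ordered pairs $(i,j)$ gives $k-\mathbb Ef=z\,\mathbb E[f(f-1)]$. By Jensen's inequality, $\mathbb Ef\le1+k/\sqrt{\log k}$. Hence $c_k\to1$. ∎

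## 11 Proof of the estimation upper bound

If $k\lambda<16\log k$, the uniform estimator has risk at most $\log k\le k^{32/k}e^{-2\lambda}\log k$. We may therefore assume (A).

### 11.1 Visited rows

Use the weight $\omega=\pi_i$. For the estimator of Section 6, $\Lambda=\sum_jW_j$. The large scales of row $i$ contribute at most $\mathcal W_i/n$, where $\mathcal W_i$ is the quantity in Lemma 5. By (2), (8) and Lemma 4(a), its small scales contribute at most $Ck\,e^{-\lambda/16}\log n/n$.

### 11.2 Unvisited rows

For $i\in Z$, the off-diagonal mass of $\hat M(i,\cdot)$ is at most $1/2$. Bounding the KL divergence by the cross-entropy, and using $-\log(1-x)\le2x$ for $0\le x\le1/2$, we get
$$\mathrm{KL}\big(p\,\|\,\hat M(i,\cdot)\big)\le\sum_{j\in Z\setminus\{i\}}\Big(p_j\log(2k)+\frac1k\Big)+\frac1n+\log(2kn)\sum_{j\notin Z}p_j.\tag{18}$$

For $j\ne i$,
$$\mathbb P(i,j\in Z)\le(1-2\delta)^{n-2}\le(1-1/k)^{-2}e^{-2\lambda}.$$
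After weighting by $\pi_i$ and summing over $i$, the first term of (18) therefore contributes at most $(1-1/k)^{-2}e^{-2\lambda}\log(2ek)$. The second contributes at most $Ce^{-\lambda}/n$.

For the third term, split according to the first appearance of $j$. Let $\tau$ be the hitting time of $i$ from $j$, so that $\mathbb E\tau=H_j$. Then
$$\mathbb P(i\in Z,\ j\notin Z)\le\sum_{t<n}\mathbb P(j\text{ first appears at time }t)\,\mathbb P(\tau\ge n-t)\le\frac{CH_j}n\,e^{-c\lambda}.$$
For $t\ge n/2$ we used Lemma 3(2), with state $j$ and $m=1$. For $t<n/2$ we used (6). Kac's formula gives $\pi_i\sum_jp_jH_j\le1$. So the third term contributes at most $Ce^{-c\lambda}\log n/n$ per row.

### 11.3 Completing the proof of Theorem 2

Let
$$C_k=\max\Big\{k^{32/k},\ \frac{\log(2ek)}{(1-1/k)^2\log k}\Big\},$$
which tends to $1$. We have bounded the risk by
$$C_ke^{-2\lambda}\log k+\frac{Ck^2\log n}n\,e^{-c\lambda}+\frac1n\sum_i\mathcal W_i.$$

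If $\lambda\le\frac1{10}\log n$, the last two terms are $O(n^{-1/3}\log n)=o(e^{-2\lambda})$. Otherwise the middle term is $o(k^2/n)$. In that case $\nu\ge\lambda\to\infty$ for every row, so Lemma 5 bounds the last term by $(1+o(1))k(k-1)/(2n)$. ∎

## References

[1] D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory* 128, 2004.

[2] Y. Hao, A. Orlitsky and V. Pichapati. On learning Markov chains. *NeurIPS*, 2018. arXiv:1810.11754.

[3] M. Falahatgar, A. Orlitsky, V. Pichapati and A. T. Suresh. Learning Markov distributions: Does estimation trump compression? *ISIT*, 2016.

[4] Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *IEEE Transactions on Information Theory* 69(6), 2023. arXiv:2106.13947.

[5] X. Chen and Y. Ma. When do unlabeled states improve Markov prediction? arXiv:2612.18822, 2026.

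[6] I. H. Witten and T. C. Bell. The zero-frequency problem: Estimating the probabilities of novel events in adaptive text compression. *IEEE Transactions on Information Theory* 37(4), 1991.

[7] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. Preprint, 2025.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[9] J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.
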